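# Frequency Limits of Spike-Train Ensembles: Sharp Thresholds for Periodic Phases in Sparse Networks with Exponential and Gaussian Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Pyrzowski, Messio, Marrelec and Markiewicz recently proposed a Boltzmann ensemble over complete spike histories and described its oscillatory states by an annealed mean-field theory. We determine how far a periodic phase can extend in the quenched model when the neuron model and the positive temperature may be chosen freely. The network is a sparse random graph of mean in-degree $c$. Its independent delays $\Delta$ are exponential, Gaussian, or finite sums of such variables. For a period $L$, the answer depends only on $\Lambda=c\,|\mathbb E e^{2\pi i\Delta/L}|^2$.

If $\Lambda\le1/2$, every ensemble whose single-neuron statistics, including those across repeated samples, have period $L$ has a flat population rate. If $\Lambda>1/2$, an explicit excitatory ensemble oscillates with this period. For causal dynamics, in its self-consistent large-network description, the sharp threshold is instead $\Lambda=1$. Between the two thresholds, an ensemble can have a periodic phase that no such dynamics reproduces.

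Both thresholds also hold for truncated-Gaussian delays at sufficiently short periods. The main tool is a sharp entropy inequality for the exponential kernel on the circle, whose Euler–Lagrange equation is the Lotka–Volterra system.

## I. Introduction

The effect of transmission delays on a population rhythm is normally studied one neuron model at a time, by locating an instability of the asynchronous state [2–4]. Such a calculation leaves open whether another neuron model, or a state far from the asynchronous one, could oscillate faster. Here we ask which periods are allowed by the wiring alone.

The question arises from the spike-train ensemble of Ref. [1]. Its mean-field theory, for an instantaneous response kernel, assigns to a rate density $\rho$ on a periodic window $[0,T]$ the free energy

$$
\mathcal F_{\rm lin}[\rho]=-\iint\rho(t)P_\Delta(t-t')\rho(t')\,dt\,dt'+\beta_{\rm MF}^{-1}\int\rho\log\rho\,dt,
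$$

where $P_\Delta$ is the delay density. Write $\widehat P(\omega)=\mathbb Ee^{i\omega\Delta}$. Inserting $\rho=(1+\varepsilon\cos\omega t)/T$ shows that a weak modulation beats the uniform state once $\beta_{\rm MF}\operatorname{Re}\widehat P(\omega)>T/2$. For exponential delays, this happens at every frequency if the temperature is low enough. For Gaussian delays, it happens at the period equal to the mean delay, however broad the distribution. The in-degree, which Ref. [1] takes to be finite, only rescales $\beta_{\rm MF}$.

We show that the quenched model has a cutoff that no choice of temperature, response kernel, threshold function or weight distribution can move. We compute it at every mean in-degree $c$ for exponential delays, Gaussian delays and their finite convolutions. For example, let the delay be a fixed latency plus $k$ independent, identically distributed exponential stages, with total standard deviation $\sigma_\Delta$. A collective oscillation of period $L$ is then possible, for some neuron model, if and only if

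$$
\left(\frac{2\pi\sigma_\Delta}{L}\right)^2<k\,(d^{1/k}-1),\qquad
d=\begin{cases}2c&\text{for Boltzmann ensembles,}\\ c&\text{for self-consistent causal dynamics.}\end{cases}
\tag{1}
$$

The right side is $d-1$ for exponential delays and becomes $\log d$ for Gaussian delays. Here $L$ is a period of the full single-neuron statistics, as defined in Sec. II. A fast ripple carried by a slower collective pattern is therefore not excluded.

Section II defines the models and states the two threshold theorems. Section III proves the entropy inequality, and Sec. IV applies it to a random tree. Sections V and VI treat ensembles and causal networks, respectively. Section VII discusses the consequences. Two estimates are given in the appendices.

## II. Spike-Train Ensembles and Causal Networks: Framework and Results

### A. Network model

Each ordered pair $(i,j)$ of $N$ distinct neurons is a synapse independently with probability $c/N$. The synapses carry i.i.d. real weights $W_{ij}$ and, independently, i.i.d. delays $\Delta_{ij}$. All parameters stay fixed as $N\to\infty$. For a period $L$, put

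$$
\omega_L=2\pi/L,\qquad \lambda=\widehat P(\omega_L),\qquad \Lambda=c|\lambda|^2 .
$$

We assume one of the following.

**(A)** The delay is a constant plus a finite, nonempty sum of independent exponential or Gaussian variables of positive variance. The period $L$ is arbitrary.

**(B)** The delay has density proportional to $e^{-a_1t-a_2t^2}$ on $t\ge0$, and $L\le L_0$. The constant $L_0>0$ depends only on $a_1,a_2$ and is provided by Appendix A.

Case (B) is the maximum-entropy family of Ref. [1], and case (A) contains its two reference laws. The negative tail of a Gaussian causes no difficulty, because the definitions below make sense for all real delays.

### B. Microstates and periodic phases

Time lies on the circle $\mathbb R/T\mathbb Z$, and $S_a$ denotes a shift forward by $a$. A microstate is a collection of spike trains $s=(s_1,\dots,s_N)$. Following Ref. [1], the input to neuron $j$ and the energy are

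$$
J_j=\sum_{i\to j}W_{ij}S_{\Delta_{ij}}s_i,\qquad
E(s)=-\sum_j\int dt\,s_j(t)\,\mathcal T\big((\eta*J_j)(t)\big).
\tag{2}
$$

The kernel $\eta$ is any bounded measurable function. The threshold function $\mathcal T$ is either bounded and measurable, or Lipschitz. This includes the integrate-and-fire kernel with a hard, sigmoidal or linear response.

An *ensemble* is the probability measure proportional to $e^{-\beta E(s)}\nu_N(ds)$, with $0\le\beta<\infty$. The reference measure $\nu_N$ does not depend on the network. It is invariant under permutations of the neurons and under a shift of any single train. It gives each neuron at most $n_{\max}$ spikes, and the population $M$ spikes, where $M/N\to\alpha>0$. The uniform measure with a refractory period and a fixed spike count has these properties.

We write $\langle\cdot\rangle$ for the ensemble average and $\mathbb E$ for the network average. The Fourier coefficients of the population rate are

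$$
\widehat\rho(\omega)=\frac1M\sum_i z_i,\qquad z_i=\int dt\,s_i(t)e^{i\omega t},\qquad \omega\in\frac{2\pi}{T}\mathbb Z .
$$

The ensemble is always invariant under a common shift of all trains. The period of a phase must therefore be detected by shifting one neuron relative to the others. Draw $n$ independent samples (replicas) on the same network, and let $X_i=(s_i^a,J_i^a)_{a\le n}$ record the activity of neuron $i$ in all of them.

For $T/L\in\mathbb N$, the ensemble *has period $L$* if

$$
\mathbb E\big\langle f(S_LX_1,X_2,\dots,X_l)-f(X_1,X_2,\dots,X_l)\big\rangle\longrightarrow0
\tag{3}
$$

for all $n,l$ and every bounded measurable $f$. This is a symmetry of the usual order parameter of a diluted disordered system [5,6]. It does not require individual trains to be periodic, and it holds automatically for $L=T$.

**Theorem 1.** *Assume (A) or (B), and let $T/L\in\mathbb N$.*

*(i) If $\Lambda\le1/2$, every ensemble with period $L$ satisfies $\mathbb E\langle|\widehat\rho(\omega)|^2\rangle\to0$ for all $\omega\ne0$.*

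*(ii) If $\Lambda>1/2$, there is an ensemble with period $L$, unit weights, linear response and a nonnegative kernel supported in $(0,L]$ for which*

$$
\liminf_{N\to\infty}\mathbb E\langle|\widehat\rho(\omega_L)|^2\rangle\ge\left(1-\frac1{2\Lambda}\right)^2 .
$$

### C. Causal realization

To compare the ensemble with dynamics, we use the standard self-consistent description of a large sparse directed network [7,8]. A *history* $x$ records the activity of one neuron for all $t\in\mathbb R$. Histories form a standard Borel space on which the shifts act jointly measurably.

A *neuron rule* is a family of probability kernels $\Phi_D(x_1,\dots,x_D;\cdot)$, $D\ge0$, that commute with simultaneous time shifts. The rule produces an output history from $D$ input histories. Noise, random weights and random cell parameters are part of $\Phi_D$. Commutation with shifts means that the neuron has no external clock and retains no memory of an initial time.

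A law $\mathcal P$ on histories is a *self-consistent state* if

$$
\mathcal P=\mathbb E\,\Phi_D(S_{\Delta_1}x_1,\dots,S_{\Delta_D}x_D;\cdot),
\tag{4}
$$

where $D\sim\mathrm{Poisson}(c)$, the histories $x_k\sim\mathcal P$ and the delays are independent. We take Eq. (4) as the definition of the large-network dynamics. The state has period $L$ if $S_L\mathcal P=\mathcal P$.

**Theorem 2.** *Assume (A) or (B).*

*(i) If $\Lambda\le1$, then for every neuron rule, every self-consistent state with period $L$ is invariant under all time shifts.*

*(ii) If $\Lambda>1$, some deterministic causal spiking rule with memory $L$ has a self-consistent state with period $L$ and a nonconstant firing rate.*

### Relation to existing results

Absorbing delays into neuron-wise time shifts is a known device [9]. Its use here follows the gauge argument for spin glasses [10], which is closely related to group synchronization [11]. For XY models on random graphs, multicritical points have been located by linear stability within the cavity method [12].

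The condition $d|\lambda|^2>1$ is the Kesten–Stigum criterion for transmitting information along a tree [13]. It is always sufficient, and the difficulty is necessity. Necessity holds for the binary symmetric channel [14] and was recently established for the three-state and ferromagnetic four-state Potts channels [15]. It fails for larger Potts alphabets [16].

Our tree recursion follows the entropy-contraction method of Ref. [14] and of Gu and Polyanskiy [17]. The Gaussian case of the required inequality is the classical result of Weissler and Rothaus [18].

To our knowledge, three things are new: the sharp inequality for the exponential kernel, the reduction for $L<T$ without an assumption of replica symmetry, and the two model-independent thresholds.

## III. Entropy loss across one synapse

In this section, densities and integrals on a circle refer to the uniform probability measure. Write $\mathcal D(f)=\int f\log f$, and let $p_L$ be the density of $\Delta$ modulo $L$.

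**Theorem 3.** *Under (A) or (B), $p_L$ is bounded above and away from zero, and none of its Fourier coefficients vanishes. Every probability density $f$ on $\mathbb R/L\mathbb Z$ satisfies*

$$
\mathcal D(p_L*f)\le|\lambda|^2\,\mathcal D(f).
\tag{5}
$$

The constant is optimal, as $f=1+\varepsilon\cos\omega_Lt$ shows when $\varepsilon\to0$. We prove case (A) here and case (B) in Appendix A. Rescale time so that $L=2\pi$.

### A. Exponential delays

Let $p$ be the periodized exponential density of mean $\mu$. It is bounded above and away from zero, and $|\lambda|^{-2}=1+\mu^2$. We must show that

$$
\mathcal K(f)=\mathcal D(f)-(1+\mu^2)\mathcal D(p*f)
$$

is nonnegative.

*Existence of a minimizer.* Since $\inf p\le p*f\le\sup p$, the second term is bounded. A minimizing sequence therefore has bounded entropy. It is uniformly integrable, so a subsequence converges weakly in $L^1$. Along this subsequence, $p*f$ converges pointwise and boundedly. Since $\mathcal D$ is weakly lower semicontinuous, the limit $f$ is a minimizer.

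*The Euler–Lagrange equation.* Put $g=p*f$ and $\ell=(1+\mu^2)\,\check p*\log g$, where $\check p(t)=p(-t)$. For any density $\tilde f$, Gibbs' inequality gives $\mathcal D(p*\tilde f)\ge\int(p*\tilde f)\log g$. Hence

$$
\mathcal K(\tilde f)\le\mathcal D(\tilde f)-\int\tilde f\ell ,
$$

with equality at $\tilde f=f$. Thus $f$ also minimizes the right side, which forces $f\propto e^\ell$.

Convolution with $p$ inverts $1+\mu\partial_t$, and convolution with $\check p$ inverts $1-\mu\partial_t$. Each gains one derivative. It follows that $f$ and $g$ are smooth and positive, with

$$
g+\mu g'=f,\qquad \ell-\mu\ell'=(1+\mu^2)\log g .
$$

In terms of $h=\log g$ and $y=\log(f/g)$, these equations read

$$
\mu h'=e^y-1,\qquad \mu y'=y-(e^y-1)-\mu^2h+\text{const}.
$$

Differentiating the second gives $\mu y''=-(e^y-1)(y'+\mu)$. The function $1+y'/\mu$ therefore solves a homogeneous linear first-order equation. Its mean is one, so it is positive everywhere. Writing it as $e^u$, we obtain

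$$
y'=\mu\,(e^u-1),\qquad u'=-\mu^{-1}(e^y-1).
\tag{6}
$$

These are the Lotka–Volterra equations. Their small oscillations have period exactly $2\pi$.

*Every nonconstant orbit has period greater than $2\pi$.* This follows from the known monotonicity of the period [19]. We give a short direct proof, using Waldvogel's coordinates.

Let $\chi$ be the increasing diffeomorphism of $\mathbb R$ defined by $e^{\chi(\xi)}-1-\chi(\xi)=\xi^2/2$. Then $(e^{\chi}-1)\chi'=\xi$. With $y=\chi(\xi_1)$ and $u=\chi(\xi_2)$, Eq. (6) becomes

$$
(\xi_1',\xi_2')=\frac{(\mu\xi_2,\,-\xi_1/\mu)}{\chi'(\xi_1)\chi'(\xi_2)} .
$$

The orbits are the ellipses $(\xi_1,\xi_2)=(\mu R\sin\phi,R\cos\phi)$. For $R>0$, the least period is

$$
\int_0^{2\pi}\chi'(\mu R\sin\phi)\,\chi'(R\cos\phi)\,d\phi ,
\tag{7}
$$

where $d\phi$ is ordinary Lebesgue measure. The substitutions $\phi\to-\phi$ and $\phi\to\pi-\phi$ allow us to replace $\chi'$ by its even part in both factors.

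For $\xi>0$, set $A=e^{\chi(\xi)}>1$ and $B=e^{\chi(-\xi)}<1$. Adding the defining equations gives $\xi^2=A+B-2-\log(AB)$, so

$$
\xi^2-(A-1)(1-B)=AB-1-\log(AB)\ge0 .
$$

By the arithmetic–geometric mean inequality,

$$
\frac{\chi'(\xi)+\chi'(-\xi)}2=\frac12\left(\frac{\xi}{A-1}+\frac{\xi}{1-B}\right)\ge\frac{\xi}{\sqrt{(A-1)(1-B)}}\ge1 .
$$

Equality throughout would require $A+B=2$ and $AB=1$, which contradicts $A>1$. The period (7) therefore exceeds $2\pi$.

Our minimizer is $2\pi$-periodic, so it must correspond to the equilibrium $y=u=0$. Then $h'=0$, $f=g=1$ and $\min\mathcal K=0$. This proves Eq. (5) for exponential delays.

### B. Sums and the Gaussian limit

A constant delay changes neither side of Eq. (5). The inequality passes to sums of independent delays by applying it repeatedly, since the factors $|\lambda|^2$ multiply.

A centred sum of $k$ exponentials of mean $\sigma/\sqrt k$ converges in law to a Gaussian of variance $\sigma^2$, while $(1+\sigma^2/k)^{-k}\to e^{-\sigma^2}$. Lower semicontinuity of $\mathcal D$ gives the Gaussian case.

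Finally, positive upper and lower bounds and nonvanishing Fourier coefficients hold for periodized exponential and Gaussian densities, and convolution preserves them. This completes case (A). ∎

## IV. Phase information on a random tree

Consider a Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring. Its edges carry i.i.d. delays $\Delta_e$ and independent i.i.d. signs $\epsilon_e=\pm1$, of any law. For a vertex $v$, let $\delta_v$ be the sum of $\epsilon_e\Delta_e$ along the path from $v$ to the root.

**Lemma 4.** *Assume (A) or (B), and $d|\lambda|^2\le1$. For every $\omega\ne0$ there is a sequence $\varepsilon_r\to0$ with the following property. Let $F$ be a bounded measurable function of the signed tree up to depth $r$ and of $\delta=(\delta_v\bmod L)_{|v|=r}$. Suppose that adding the same $a$ to all $\delta_v$ gives*

$$
F(\delta+a)=e^{i\omega a}F(\delta)\qquad(a\in\mathbb R).
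\tag{8}
$$

*Then $|\mathbb EF|\le\varepsilon_r\sup|F|$.*

*Proof.* If $\omega\notin\omega_L\mathbb Z$, taking $a=L$ gives $F=0$. Otherwise, introduce an independent uniform phase $\tau\in\mathbb R/L\mathbb Z$. Let $\mathcal O_r$ consist of the signed tree up to depth $r$ and the phases $(\tau+\delta_v)_{|v|=r}$. Put $m_r=\mathbb E[e^{i\omega\tau}\mid\mathcal O_r]$. By Eq. (8),

$$
\mathbb EF(\delta)=\mathbb E[F(\delta+\tau)\,\overline{m_r}] .
$$

It therefore suffices to prove $\mathbb E|m_r|^2\to0$.

Let $f_r$ be the conditional density of $\tau$ given $\mathcal O_r$, and let $I_r=I(\tau;\mathcal O_r)=\mathbb E\mathcal D(f_r)$ be the mutual information. The observation $\mathcal O_{r+1}$ splits into observations $\mathcal B_1,\dots,\mathcal B_D$ of the $D$ branches at the root. Given $D$ and $\tau$, these are i.i.d.

The phase of a child is uniform and independent of the sign and delay on its edge. The density of $\tau$ given one branch is thus a copy of $f_r$, convolved with $p_L$ or its reflection. Theorem 3 yields $I(\tau;\mathcal B_1)\le|\lambda|^2I_r$.

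Conditional independence also gives

$$
I(\tau;\mathcal B_j\mid\mathcal B_{<j})=I(\tau;\mathcal B_j)-I(\mathcal B_j;\mathcal B_{<j}).
$$

Sum over $j$, retain only the subtracted term with $j=2$, and average over $D$. With $\kappa_r=I(\mathcal B_1;\mathcal B_2)$, this gives

$$
I_{r+1}\le d|\lambda|^2I_r-\mathbb P(D\ge2)\,\kappa_r .
$$

The same subadditivity gives $I_1\le d\,\mathcal D(p_L)<\infty$. Since $d|\lambda|^2\le1$, it follows that $\sum_r\kappa_r<\infty$.

Now set $b_j=\mathbb E[e^{i\omega\tau}\mid\mathcal B_j]$. Then $\mathbb Eb_j=0$ and

$$
q_r:=\mathbb E|b_j|^2=|\widehat P(\omega)|^2\,\mathbb E|m_r|^2 .
$$

By shift covariance, $b_je^{-i\omega\tau}$ depends only on the tree, signs and delays in branch $j$. Its mean is $q_r$. Hence $\mathbb E[b_1\overline{b_2}]=q_r^2$, and Pinsker's inequality gives $q_r^2\le\sqrt{2\kappa_r}\to0$. Since $\widehat P(\omega)\ne0$, the claim follows. ∎

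## V. Periodic phases of the ensemble

The energy (2) and the reference measure are invariant under the gauge transformation

$$
s_i\to S_{\sigma_i}s_i,\qquad \Delta_{ij}\to\Delta_{ij}+\sigma_j-\sigma_i .
\tag{9}
$$

Both parts of Theorem 1 use this symmetry.

### A. Uniform state below the threshold

Fix $\omega\ne0$. By exchangeability,

$$
\mathbb E\langle|\widehat\rho(\omega)|^2\rangle=\alpha^{-2}\,\mathbb E\langle z_1\overline{z_2}\rangle+o(1).
$$

We bring the right side into the form required by Lemma 4.

*The neighbourhood.* Fix $r\ge1$ and measure distances ignoring edge directions. Let $\mathsf t^\circ$ be the set of neurons at distance less than $r$ from neuron 1. Let $\mathsf t$ consist of all synapses incident to $\mathsf t^\circ$, and let $\partial\mathsf t$ be the set of neurons at distance $r$.

With probability tending to one, $\mathsf t$ is a tree that avoids neuron 2. Its shape converges in total variation to the first $r$ generations of the tree of Sec. IV, with $d=2c$ and fair signs. A positive sign means that the synapse points toward the root.

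Condition on such a tree and on its delays, and let $F_N$ be the conditional mean of $\langle z_1\overline{z_2}\rangle$. The Boltzmann formula defines $F_N$ for all values of these delays. It does not depend on the labels, and $|F_N|\le n_{\max}^2$.

Apply Eq. (9) with $\sigma_u=\delta_u$ on $\mathsf t^\circ$ and $\sigma=0$ elsewhere. This sets all interior path sums to zero and leaves the boundary sums unchanged. Thus $F_N$ depends on the delays only through $\delta=(\delta_v)_{v\in\partial\mathsf t}$. Applying Eq. (9) with $\sigma_1=a$ alone shows that $F_N$ satisfies Eq. (8).

*Periodicity at the boundary.* At this stage, $F_N$ depends on $\delta$ modulo $T$. To replace $T$ by $L$, we claim that for every fixed $\mathsf t$, $\delta$ and $v\in\partial\mathsf t$,

$$
F_N(\delta+L\mathbf 1_v)-F_N(\delta)\longrightarrow0 .
\tag{10}
$$

By dominated convergence, we may fix the weights on $\mathsf t$ as well.

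Delete the synapses of $\mathsf t$, and denote the resulting ensemble by $\langle\cdot\rangle_0$. The remaining network has the law of the original network conditioned on the event $\mathcal I$ that all neurons of $\mathsf t^\circ$ are isolated. This event has probability tending to $e^{-2c|\mathsf t^\circ|}>0$.

Restoring the synapses gives

$$
\langle z_1\overline{z_2}\rangle=\frac{\langle z_1\overline{z_2}\,w\rangle_0}{\langle w\rangle_0},
$$

where $w$ is a function of the trains and inputs of the neurons of $\mathsf t$ in the depleted network. The assumptions on $\eta$, $\mathcal T$ and $n_{\max}$ imply $e^{-C}\le w\le e^C$, with $C$ independent of $N$ and of the delays.

Increasing $\delta_v$ by $L$ has the same effect on $w$ as shifting the pair $(s_v,J_v)$ by $L$. If the synapse at $v$ points toward the root, its delay increases by $L$, which is equivalent to shifting $s_v$. If it points toward $v$, its delay decreases by $L$, and we translate time by $L$ in the energy of neuron $v$.

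Approximate $1/x$ uniformly by polynomials on $[e^{-C},e^C]$. Each resulting term is a replica average,

$$
\langle z_1\overline{z_2}\,w\rangle_0\langle w\rangle_0^{\,n-1}=\big\langle f(X_{\mathsf t^\circ},X_{\mathbf i})\big\rangle_0 ,
$$

where $\mathbf i$ lists $\partial\mathsf t$ and neuron 2. The function $f$ is bounded and independent of $N$. Let $g$ be the change in $f$ when $X_v$ is shifted by $L$. To prove Eq. (10), it suffices to show that $\mathbb E[\langle g\rangle\mid\mathcal I]\to0$.

Let $U$ be the average of $g(X_{\mathsf t^\circ},X_{\mathbf i})$ over all tuples $\mathbf i$ of distinct neurons outside the fixed set $\mathsf t^\circ$. In the *unconditioned* network, for disjoint tuples $\mathbf i$ and $\mathbf i'$,

$$
\mathbb E\langle|U|^2\rangle=\mathbb E\big\langle g(X_{\mathsf t^\circ},X_{\mathbf i})\,\overline{g(X_{\mathsf t^\circ},X_{\mathbf i'})}\big\rangle+O(1/N).
$$

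The second factor does not involve the neuron shifted in the first. The right side therefore tends to zero by Eq. (3), applied to $f(X_{\mathsf t^\circ},X_{\mathbf i})\,\overline{g(X_{\mathsf t^\circ},X_{\mathbf i'})}$.

Conditioning on $\mathcal I$ preserves exchangeability outside $\mathsf t^\circ$. Hence

$$
\big|\mathbb E[\langle g\rangle\mid\mathcal I]\big|=\big|\mathbb E[\langle U\rangle\mid\mathcal I]\big|\le\frac{\mathbb E\langle|U|\rangle}{\mathbb P(\mathcal I)}\longrightarrow0,
$$

which proves Eq. (10).

*Conclusion.* Let $\widetilde F_N$ be the average of $F_N$ over the finite group of boundary shifts $(L\mathbb Z/T\mathbb Z)^{\partial\mathsf t}$. It depends on $\delta$ modulo $L$ and still satisfies Eq. (8). By Eq. (10), $F_N-\widetilde F_N\to0$ pointwise. Dominated convergence and Lemma 4, with $d|\lambda|^2=2\Lambda\le1$, give

$$
\limsup_{N\to\infty}|\mathbb E\langle z_1\overline{z_2}\rangle|\le n_{\max}^2\,\varepsilon_r .
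$$

Letting $r\to\infty$ proves Theorem 1(i). ∎

### B. Oscillatory state above the threshold

Under $\nu_N$, let neuron $i$ fire at the times $t_i+L\mathbb Z$, with independent uniform phases $t_i$. These are exactly the admissible trains when the refractory period is $L$ and $M=NT/L$. Equation (3) holds identically.

Take unit weights, $\mathcal T(V)=V$, $\beta=L/T$ and

$$
\eta(t)=\log p_L(-t)-\inf\log p_L\quad(0<t\le L),
$$

with $\eta=0$ elsewhere. The density of the phases is then proportional to

$$
\prod_{i\to j}p_L(\Delta_{ij}+t_i-t_j).
\tag{11}
$$

This choice places the ensemble at its Nishimori point [10].

Write $\omega=\omega_L$. Introduce independent uniform phases $\tau_i$, and set $Y_{ij}=\Delta_{ij}+\tau_j-\tau_i$ modulo $L$. Given the graph and $Y$, the law of $\tau$ is (11) with $Y$ in place of $\Delta$. By Eq. (9),

$$
m:=\mathbb E\big[e^{i\omega(\tau_2-\tau_1)}\mid\text{graph},Y\big]=e^{i\omega(\tau_2-\tau_1)}\big\langle e^{i\omega(t_2-t_1)}\big\rangle .
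$$

Consequently $\mathbb E\langle e^{i\omega(t_2-t_1)}\rangle=\mathbb E|m|^2$, and $\mathbb E\langle|\widehat\rho(\omega)|^2\rangle=\mathbb E|m|^2+o(1)$.

We bound $\mathbb E|m|^2$ using self-avoiding paths, as in community detection [20]. With $A_{uv}$ the adjacency matrix, define

$$
Z_{uv}=\frac N{2c}\left(\frac{A_{uv}e^{i\omega Y_{uv}}}{\lambda}+\frac{A_{vu}e^{-i\omega Y_{vu}}}{\overline\lambda}\right).
$$

Let $Q$ be the average of $\prod_{(u,v)\in\gamma}Z_{uv}$ over all self-avoiding paths $\gamma$ from 1 to 2 in the complete graph with $\lceil(\log N)^2\rceil$ steps. Since $\mathbb E[Z_{uv}\mid\tau]=e^{i\omega(\tau_v-\tau_u)}$,

$$
\mathbb E[Q\overline m]=\mathbb E[Qe^{-i\omega(\tau_2-\tau_1)}]=1 .
$$

Appendix B shows that for $2\Lambda>1$,

$$
\limsup_{N\to\infty}\mathbb E|Q|^2\le\left(1-\frac1{2\Lambda}\right)^{-2}.
\tag{12}
$$

The Cauchy–Schwarz inequality gives $\mathbb E|m|^2\ge1/\mathbb E|Q|^2$, which proves Theorem 1(ii). ∎

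## VI. Periodic states of causal networks

### A. Stationarity below the threshold

Iterate Eq. (4) $r$ times. This realizes $\mathcal P$ as the law of the root history $x_o$ on the tree of Sec. IV, with $d=c$ and all signs positive. The vertices at depth $r$ carry independent histories of law $\mathcal P$.

Replace every history $x_u$ by $S_{\delta_u}x_u$. Since the rule commutes with shifts, this removes all delays and gives the boundary histories the laws $S_{\delta_v}\mathcal P$. For bounded measurable $\varphi$, the function

$$
G(\delta)=\mathbb E[\varphi(x_o)\mid\text{tree, delays}]
$$

therefore depends on the delays only through the boundary sums modulo $L$. Moreover, $G(\delta+a)$ is the conditional mean of $\varphi(S_ax_o)$.

For nonzero $\omega\in\omega_L\mathbb Z$, the function $F(\delta)=L^{-1}\int_0^Le^{-i\omega a}G(\delta+a)\,da$ satisfies Eq. (8). Its mean is a Fourier coefficient of $a\mapsto\int\varphi(S_ax)\,\mathcal P(dx)$, and does not depend on $r$. By Lemma 4, this mean is zero.

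Apply this to a countable family of functions $\varphi$ that determines probability measures. For almost every $a$, we obtain

$$
S_a\mathcal P=\frac1L\int_0^LS_b\mathcal P\,db .
$$

The right side is invariant under all shifts, so $\mathcal P$ is too. This proves Theorem 2(i). ∎

### B. A spiking rule above the threshold

Write $\omega=\omega_L$. On the same tree, the Kesten–Stigum martingale

$$
\zeta^{(r)}=(c\lambda)^{-r}\sum_{|v|=r}e^{i\omega\delta_v}
$$

has mean one and satisfies $\mathbb E|\zeta^{(r+1)}|^2=1+\Lambda^{-1}\mathbb E|\zeta^{(r)}|^2$. For $\Lambda>1$ it converges in $L^2$. Its limit satisfies

$$
\zeta\overset{\rm law}=\frac1{c\lambda}\sum_{k=1}^De^{i\omega\Delta_k}\zeta_k,\qquad \mathbb E\zeta=1,
\tag{13}
$$

where the $\zeta_k$ are independent copies of $\zeta$.

We encode $\zeta$ in spikes. Fix $\varepsilon>0$. Let $s[0]$ be the empty train. For $\zeta\ne0$, let $s[\zeta]$ have two spikes per period, at the phases

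$$
\omega t=\arg\zeta\pm\arccos\frac{\varepsilon|\zeta|}{1+\varepsilon|\zeta|}\pmod{2\pi}.
$$

Then $S_as[\zeta]=s[e^{i\omega a}\zeta]$. The sum of $e^{i\omega t}$ over the spikes in one period equals $2\varepsilon\zeta/(1+\varepsilon|\zeta|)$, which determines $\zeta$.

The neuron acts as follows at time $t$. For each delayed input, it computes this sum over $[t-L,t)$ and decodes a complex number, taken to be zero if the sum has modulus at least two. It adds the decoded numbers and divides by $c\lambda$, obtaining $\zeta(t)$. It fires exactly when $t\in s[\zeta(t)]$.

For locally finite inputs, $\zeta(t)$ is piecewise constant, so the output is locally finite. The rule is causal and commutes with shifts. By Eq. (13), the law of $s[\zeta]$ is self-consistent. The first Fourier coefficient of its rate is proportional to $\mathbb E[\zeta/(1+\varepsilon|\zeta|)]$, which tends to one as $\varepsilon\to0$. A small $\varepsilon$ proves Theorem 2(ii). ∎

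### C. Dependence on the delay law

Some restriction on the delays is necessary. For $c>4$, let a delay equal $L$ with probability $4/c$ and be uniform on $[L,2L]$ otherwise. Then $\Lambda=16/c$ can be arbitrarily small.

Let a neuron fire whenever at least two input spikes coincide. Consider the state in which a neuron fires on $L\mathbb Z$ with probability $q$ and is otherwise silent. It is self-consistent if $q=\mathbb P(\mathrm{Poisson}(4q)\ge2)$. This equation has a root in $(1/2,1)$, because $1-3e^{-2}>1/2$.

Coincidence detection can thus sustain a rhythm far below $\Lambda=1$, by the mechanism known for large alphabets [16]. Theorem 3 excludes any such gain under (A) or (B).

## VII. Discussion and conclusions

Under (A) or (B), Theorem 1 gives the exact union of the period-$L$ oscillatory regions of all ensembles of the form (2). For Gaussian delays and a period equal to the mean delay $\mu_\Delta$, the region is

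$$
\frac{\sigma_\Delta}{\mu_\Delta}<\frac{\sqrt{\log 2c}}{2\pi}.
$$

The right side is about $0.28$ for $c=10$ and $0.44$ for $c=1000$. The uniform–periodic boundary of Ref. [1] therefore cannot be continued to arbitrarily broad delays by lowering the temperature.

The two theorems also limit the interpretation of ensemble samples as recordings of a running network. In the Boltzmann weight, a spike is rewarded both for being supported and for supporting later spikes. A neuron thus obtains timing information from its outgoing synapses as well as its incoming ones, which doubles the effective degree even though the response kernel is causal. For exponential delays and $L=\mu_\Delta$, an ensemble can oscillate when $c>(1+4\pi^2)/2\approx20.2$. A self-consistent causal network needs $c>1+4\pi^2\approx40.5$.

The results have several limits. They concern continuous time and delays independent of the graph and weights. Periodicity of the population rate alone is weaker than the periodicity we assume, so few-cycle discharges in a long window are not constrained at their internal frequency. The constructions above threshold are designed to attain the bounds. We do not show that integrate-and-fire neurons attain them, that the state of Sec. VI B is dynamically stable, or that a given finite network converges to a solution of Eq. (4).

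## Appendix A: Maximum-entropy delays at short periods

We prove Theorem 3 in case (B). The density $P_\Delta$ has bounded variation, so its periodization $p_L(t)=L\sum_nP_\Delta(t+nL)$ satisfies

$$
\varepsilon:=\|p_L-1\|_\infty=O(L).
$$

In particular, $|\lambda|\le\varepsilon$. Integration by parts gives $|\widehat P(\omega)|\sim P_\Delta(0)/\omega$ as $\omega\to\infty$. Hence, for all sufficiently small $L$,

$$
0<k^2|\widehat P(k\omega_L)|^2\le1.1\,|\lambda|^2\qquad(k\ge1).
\tag{A1}
$$

This proves the assertions about $p_L$. It remains to prove Eq. (5).

Let $f_k$ be the Fourier coefficients of $f$, and put $x=|f_1|\le1$. We use the variational bound $\mathcal D(f)\ge\int fh-\log\int e^h$ twice.

First, the Lebedev–Milin inequality [21] states that $\log\int e^h\le\sum_{k\ge1}k|h_k|^2$ for every real trigonometric polynomial $h$ of mean zero. Choosing $h_k=f_k/k$ up to an increasing cutoff gives

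$$
\mathcal D(f)\ge x^2+\Sigma,\qquad \Sigma:=\sum_{k\ge2}|f_k|^2/k .
\tag{A2}
$$

Second, keep only the first harmonic in $h$. Then $\int e^h=\sum_nx^{2n}/(n!)^2\le e^{x^2}-x^4/4$, and so

$$
\mathcal D(f)\ge x^2+\frac{x^4}{4e}.
\tag{A3}
$$

Now write $p_L*f=1+u+v$, where $u$ is the first harmonic. Then $|u|\le2|\lambda|x$ and $|u+v|\le\varepsilon$. For $\psi(y)=(1+y)\log(1+y)-y$, Taylor's theorem gives

$$
\psi(u+v)\le\psi(u)+v\log(1+u)+\frac{v^2}{2(1-2\varepsilon)} .
$$

We have $\int u^3=\int uv=0$. For small $\varepsilon$, we also have $|v|\,|\log(1+u)-u|\le v^2/20+5u^4$. Integrating yields

$$
\mathcal D(p_L*f)\le|\lambda|^2x^2+C|\lambda|^4x^4+0.6\int v^2 ,
$$

with an absolute constant $C$.

By Eq. (A1) and Parseval's identity, $\int v^2\le1.1|\lambda|^2\Sigma$. Choose $L_0$ so small that these estimates hold and $C|\lambda|^2\le1/(12e)$ for all $L\le L_0$. Equations (A2) and (A3) then give

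$$
\mathcal D(p_L*f)\le|\lambda|^2\left[\frac23(x^2+\Sigma)+\frac13\Big(x^2+\frac{x^4}{4e}\Big)\right]\le|\lambda|^2\mathcal D(f).\qquad∎
$$

## Appendix B: Second moment of the path average

We prove Eq. (12). Put $b=2\Lambda>1$ and $\ell=\lceil(\log N)^2\rceil$.

The variables $e^{-i\omega(\tau_v-\tau_u)}Z_{uv}$ are independent for distinct unordered pairs. Each has mean one and second absolute moment $N/b+1/2$. Fix an $\ell$-step self-avoiding path $\gamma$ from 1 to 2, and let $\gamma'$ be a uniformly random such path. Regarding paths as sets of undirected edges,

$$
\mathbb E|Q|^2\le\mathbb E(1+N/b)^{|\gamma\cap\gamma'|}=\sum_{B\subseteq\gamma}(N/b)^{|B|}\,\mathbb P(B\subseteq\gamma').
$$

A proper subset $B$ splits into vertex-disjoint segments: one starting at 1, one ending at 2, and $j\ge0$ further nonempty segments. The first two may be empty. Thus $B$ involves $|B|+j$ vertices other than 1 and 2.

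The first two segments have forced positions in $\gamma'$. Each further segment has at most $2\ell$ placements, counting orientation. Therefore

$$
\mathbb P(B\subseteq\gamma')\le(2\ell)^j(N-\ell)^{-|B|-j}.
$$

Each further segment is specified within $\gamma$ by its length and one of at most $\ell$ starting points. Since $(1-\ell/N)^{-\ell}\to1$, the proper subsets contribute at most

$$
(1+o(1))\Big(\sum_{a\ge0}b^{-a}\Big)^2\sum_{j\ge0}\left[\frac{2\ell^2}{(N-\ell)(b-1)}\right]^j\longrightarrow(1-1/b)^{-2}.
$$

The remaining subset $B=\gamma$ contributes at most $(N/b)^\ell(N-\ell)^{1-\ell}=(1+o(1))Nb^{-\ell}$, which tends to zero. ∎
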